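\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\veps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\poly}{\mathrm{poly}}

\title{Universal Weak Coreset: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A universal weak coreset summarizes a $k$-median or $k$-means instance by a set $J$ of candidate centers and a weighted set $S$ of points, in a way that remains valid when constraints are placed on the clusters. Jaiswal and Kumar showed that such summaries exist with size independent of the number of points. Their proof combines theorems on list clustering with a theorem on assignment-preserving coresets. We give a short proof from first principles, for both objectives and for both general and Euclidean metrics. One lemma about $k$-means++ seeding, run for extra steps, yields $J$ and also the reference clustering needed for $S$. The set $S$ consists of independent samples from each reference cluster, with the unused weight placed on the center of the cluster. Beyond elementary inequalities, the analysis uses only Hoeffding's bound and linear programming duality.
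\end{abstract}

\section{Introduction}

In the $k$-median and $k$-means problems we are given a set $X$ of points and a set $F$ of allowed center locations in a metric space $(\mathcal X,D)$. We must choose $k$ centers and assign the points to them so as to minimize the sum of the $z$-th powers of the distances, with $z=1$ for $k$-median and $z=2$ for $k$-means. In \emph{constrained} versions only some assignments are feasible. For instance, the cluster sizes may be bounded, and then a point cannot always go to its nearest center.

A coreset is a small weighted set that has nearly the same cost as $X$ for every choice of centers. In general metrics its size must grow logarithmically with the input size~\cite{bbh20}. A weak coreset~\cite{fms07} preserves the cost only for centers from a small candidate set. Jaiswal and Kumar~\cite{jk23} adapted this idea to constrained clustering. Their \emph{universal weak coreset} is a pair $(J,S)$ with two properties: (A) for any target clustering, $J$ is likely to contain $(\alpha+\veps)$-approximate centers, and (B) for all centers in $J$ and all prescribed cluster weights, $S$ has nearly the same cost as $X$. We give a new proof of their main theorem, which they state in three parts~\cite[Theorems 5--7]{jk23}.

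\medskip
\noindent\underline{Informal result}: {\it General metrics admit $3^z$-universal weak coresets of size $\poly(k/\veps)$, and the factor is $2^z$ when $X\subseteq F$. Euclidean space admits $1$-universal weak coresets with $|S|=\poly(k/\veps)$ and $|J|=(k/\veps)^{O(1/\veps)}$. The constructions take time linear in the number of points.}

\paragraph{Shortening the proof}
The existing proof has three ingredients. The first is an approximation algorithm for the unconstrained problem, from which the other two start. The second is the analysis of $D^z$-sampling in~\cite{gjk20}, with a Euclidean counterpart in~\cite{bgjk20}. It simulates uniform samples from each unknown cluster by a case analysis over points near to and far from the initial solution. The third is the coreset theorem of~\cite{focs22}, which decomposes the data into rings, samples from the heavy rings, and replaces groups of light rings by pairs of points.

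We replace all three by two lemmas.
\begin{itemize}
\item Lemma~\ref{lem:hit} says that adaptive $D^z$-sampling soon comes close to any $k$ sets, each holding a fixed share of one target cluster. It needs no initial solution and does not simulate uniform samples. It gives the reference clustering, the metric set $J$ and the Euclidean set $J$.
\item Lemma~\ref{lem:cell} says that a sample from one reference cluster preserves the value of every dual solution of the assignment problem. Its proof is Hoeffding's bound and a rounding step. The sample is slightly underweighted on purpose, so that the exact total weight can be restored at the center of the cluster. The draws stay independent, and no rings, pairings or rescaling are needed.
\end{itemize}

\paragraph{Related work}
The closest work on property (B) is by Prabhu, Schwiegelshohn, Shyam and Waingarten~\cite{pssw26}, who simplified and sharpened~\cite{focs22,hllw25}. Three ideas used below appear in their paper: passing to the dual, measuring dual functions relative to a reference center, and truncating costs to handle $k$-means. They preserve the weight of each reference cluster either by ring sampling or by rescaling a sensitivity sample, which makes the weights dependent. Prabhu, Schwiegelshohn and Shyam~\cite{pss26} instead decompose each cluster into balanced pairs and analyze the sample through covering numbers. Both papers obtain much better size bounds than we do. Both start from a given constant-factor solution and concern strong coresets, so a proof of the theorem of~\cite{jk23} through them still needs the first two ingredients above.

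The remaining ideas are classical. Adaptive $D^z$-sampling is due to Arthur and Vassilvitskii~\cite{av07}. Lemma~\ref{lem:hit} extends a counting argument of Aggarwal, Deshpande and Kannan~\cite{adk09} from the cores of optimal clusters to arbitrary subsets of arbitrary clusters. Moving sampled points to their nearest facilities follows~\cite{gjk20}. Our sampler is a variant of sensitivity sampling with leftover weight on the reference centers~\cite{fl11,bel13}, modified so that the leftover is never negative. The rounding step is the bracketing argument behind the Glivenko--Cantelli theorem~\cite[Chapter 19]{vdv98}, and uniform bounds on dual functions are standard in empirical optimal transport~\cite{hsm22}. The Euclidean case uses averages of $O(1/\veps)$ points~\cite{iki94}, chosen one at a time as in the greedy form of Maurey's argument~\cite{bar93}, and Weiszfeld's reweighting by inverse distance~\cite{wei37}.

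\paragraph{Organization}
Section~\ref{sec:def} gives the definitions, and Section~\ref{sec:construction} contains the whole proof. Section~\ref{sec:app} recalls how the coreset is used. The appendix settles two side questions about the statement of the theorem.

\section{Universal Weak Coreset}\label{sec:def}

Fix $z\in\{1,2\}$ and $\veps\in(0,1/2]$, and write $[k]=\{1,\dots,k\}$. An instance $(X,F,w,k)$ has a finite point set $X$ with positive weights $w$. In the metric setting $F$ is finite and $n=|X|+|F|$. In the Euclidean setting $F=\R^d$ and $n=|X|$. An arithmetic operation, a random number, a distance evaluation and a vector operation in $\R^d$ each take unit time.

An \emph{assignment} is a map $\sigma:X\times[k]\to\R_{\ge0}$ with $\sum_i\sigma(x,i)=w(x)$ for all $x$. Let $\Gamma=(t_1,\dots,t_k)$ be nonnegative with $\sum_it_i=\sum_xw(x)$. We write $\sigma\sim\Gamma$ if $\sum_x\sigma(x,i)=t_i$ for all $i$. For $C=(c_1,\dots,c_k)\in F^k$, let
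\[
\cost_z(X,w,C,\Gamma)=\min_{\sigma\sim\Gamma}\ \sum_{x,i}\sigma(x,i)\,D(x,c_i)^z .
\]
The minimum of this quantity over all $C$ and $\Gamma$ is the unconstrained optimum, denoted $\opt$.

\begin{definition}[$\alpha$-Universal Weak Coreset~\cite{jk23}]\label{def:core}
Let $J\subseteq F$ be a random set, and let $S\subseteq X$ be a random set with positive weights $v$. The triple $(J,S,v)$ is an $\alpha$-universal weak coreset if, for each assignment $\sigma$, both of the following hold with probability at least $0.99$.
\begin{enumerate}
\item[(A)] Some $(c_1,\dots,c_k)\in J^k$ satisfies
\[
\sum_{x,i}\sigma(x,i)\,D(x,c_i)^z\le(\alpha+\veps)\min_{(c_1^*,\dots,c_k^*)\in F^k}\ \sum_{x,i}\sigma(x,i)\,D(x,c_i^*)^z .
\]
\item[(B)] For all $C\in J^k$ and all $\Gamma$, \ $\cost_z(X,w,C,\Gamma)\in(1\pm\veps)\,\cost_z(S,v,C,\Gamma)$.
\end{enumerate}
Its size is $|J|+|S|$.
\end{definition}

The minimum in (A) is over arbitrary tuples, so centers may repeat on both sides. Appendix~\ref{app:distinct} treats the variant with distinct centers.

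We use two textbook facts. The first is Hoeffding's bound~\cite{hoe63}: if $Y_1,\dots,Y_m$ are independent and $|Y_j|\le L_j$, then
\begin{equation}\label{eq:hoeffding}
\Pr\Big[\,\Big|\sum_j(Y_j-\E Y_j)\Big|>s\Big]\le2\exp\Big(-\frac{s^2}{2\sum_jL_j^2}\Big).
\end{equation}
The second is duality for the transportation problem: for any nonnegative weights $w$ and any real costs $\Delta(x,c_i)$,
\begin{equation}\label{eq:dual}
\min_{\sigma\sim\Gamma}\sum_{x,i}\sigma(x,i)\Delta(x,c_i)
=\max_{\beta\in\R^k}\Big\{\sum_xw(x)\min_i\big(\Delta(x,c_i)+\beta_i\big)-\sum_it_i\beta_i\Big\}.
\end{equation}

\section{Universal Weak Coreset Construction}\label{sec:construction}

Both $J$ and $S$ are built from one set $A\subseteq X$ of \emph{anchors}. For sets $B$ and $A$, let $D(B,A)$ be the least distance between a point of $B$ and a point of $A$. Let
\[
\Phi(A)=\sum_{x\in X}w(x)\,D(x,A)^z .
\]
Initially $A$ consists of one arbitrary point of $X$. A \emph{step} adds a random point to $A$, choosing $x$ with probability $w(x)D(x,A)^z/\Phi(A)$. It does nothing if $\Phi(A)=0$. The algorithm performs $T=\poly(k/\veps)$ steps.

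\medskip
\noindent{\bf Constructing $J$:}
For the analysis, fix an assignment $\sigma$ and any centers $c_1^*,\dots,c_k^*\in F$. We ignore clusters of weight zero, since any center will do for them. Let $\mu_i$ be the probability distribution on $X$ proportional to $\sigma(\cdot,i)$, and let $r_i=(\E_{\mu_i}D(x,c_i^*)^z)^{1/z}$. For an expression $e(x,i)$, write
\[
\|e(x,i)\|=\Big(\sum_{x,i}\sigma(x,i)\,|e(x,i)|^z\Big)^{1/z}.
\]
This is a weighted $\ell_z$ norm, so it obeys the triangle inequality. The cost of $\sigma$ with centers $c_i$ is $\|D(x,c_i)\|^z$, and $\Phi(A)=\|D(x,A)\|^z$. Put $R=\|D(x,c_i^*)\|=\|r_i\|$.

\begin{lemma}\label{lem:hit}
Let $0<\eta\le1$, and let $B_1,\dots,B_k\subseteq X$ satisfy $\mu_i(B_i)\ge\eta$. Starting from any nonempty $A\subseteq X$, the expected number of steps until $\|D(B_i,A)\|\le\eta R$ is at most $32k/\eta^5$.
\end{lemma}

\begin{proof}
Delete from $B_i$ the points farther than $2r_i/\eta$ from $c_i^*$. This can only increase $d_i:=D(B_i,A)$, and by Markov's inequality it leaves $\mu_i(B_i)\ge\eta/2$.

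Suppose that currently $G:=\|d_i\|>\eta R$. For all $x$ and $i$ we have $D(x,A)\le D(x,c_i^*)+2r_i/\eta+d_i$, so
\[
\Phi(A)^{1/z}\le 3R/\eta+G\le 4G/\eta^2 .
\]
Let $U$ be the union of the sets $B_i$ with $d_i>0$. Since $w(x)=\sum_i\sigma(x,i)$,
\[
\sum_{x\in U}w(x)D(x,A)^z\ \ge\ \sum_i\sum_{x\in B_i}\sigma(x,i)\,d_i^z\ \ge\ \frac\eta2\,G^z .
\]
So the next point lies in $U$ with probability at least $(\eta/2)(\eta^2/4)^z\ge\eta^5/32$. When it does, some positive $d_i$ becomes zero and stays zero. This can happen at most $k$ times.
\end{proof}

Taking the sets $B_i$ to be balls gives everything we need about $A$ in general metrics.

\begin{theorem}\label{thm:Jmetric}
Let $\eta=\veps/40$ and $T\ge32000k/\eta^5$. Let $J$ consist of one nearest point of $F$ for each anchor. Each of the following holds with probability at least $0.999$:
\begin{enumerate}
\item[(i)] property (A) for a given $\sigma$, with $\alpha=3^z$, or with $\alpha=2^z$ if $X\subseteq F$;
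\item[(ii)] $\Phi(A)\le16\,\opt$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let the $c_i^*$ be optimal for $\sigma$, and let $B_i=\{x\in X:D(x,c_i^*)\le(1+2\eta)r_i\}$. Markov's inequality gives $\mu_i(B_i)\ge2\eta/(1+2\eta)\ge\eta$. By Lemma~\ref{lem:hit} and Markov's inequality for the number of steps, with probability at least $0.999$ the final set $A$ satisfies
\begin{equation}\label{eq:close}
\|D(c_i^*,A)\|\le(1+2\eta)\|r_i\|+\|D(B_i,A)\|\le(1+3\eta)R .
\end{equation}
Let $a_i$ be an anchor nearest to $c_i^*$, and let $c_i\in J$ be the point chosen for $a_i$. Then $D(a_i,c_i)\le D(a_i,c_i^*)$, so $D(x,c_i)\le D(x,c_i^*)+2D(c_i^*,A)$. Hence $\|D(x,c_i)\|\le(3+6\eta)R$. If $X\subseteq F$, then $c_i=a_i$ and the bound is $(2+3\eta)R$. Raising to the power $z$ proves (i).

For (ii), apply~\eqref{eq:close} to an optimal unconstrained solution, for which $R^z=\opt$. It gives $\|D(x,A)\|\le R+\|D(c_i^*,A)\|\le4R$.
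\end{proof}

In Euclidean space we apply the same lemma $O(1/\veps)$ times in a row. We write $|\cdot|$ for Euclidean length.

\begin{theorem}\label{thm:Jeuclid}
Let $F=\R^d$, $q=\lceil9/\veps\rceil$, $\eta=(q+1)^{-2}$ and $T\ge32000kq/\eta^5$. Let $J$ be the set of averages of $q$ anchors, with repetitions allowed. For a given $\sigma$, property (A) holds with $\alpha=1$ with probability at least $0.999$.
\end{theorem}

\begin{proof}
Let the $c_i^*$ be optimal for $\sigma$. We first reduce both objectives to approximating the mean of a distribution $\nu_i$. If $z=2$ or $r_i=0$, let $\nu_i=\mu_i$. Otherwise let $\ell_i(x)=|x-c_i^*|+r_i/q$, and let $\nu_i$ be proportional to $\mu_i/\ell_i$. Here $\ell_i\ge r_i/q$ and $\E_{\mu_i}[1/\ell_i]\ge1/\E_{\mu_i}\ell_i=q/((q+1)r_i)$. So $\nu_i\le(q+1)\mu_i$ in every case.

Let $\bar x_i$ be the mean of $\nu_i$, and let $V_i=\E_{\nu_i}|x-\bar x_i|^2$. We claim that
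\begin{equation}\label{eq:mean}
|y-\bar x_i|^2\le3V_i/q\quad\Longrightarrow\quad\big(\E_{\mu_i}|x-y|^z\big)^{1/z}\le(1+2/q)\,r_i .
\end{equation}
Indeed, $\E_{\nu_i}|x-y|^2=V_i+|y-\bar x_i|^2\le(1+3/q)\,\E_{\nu_i}|x-c_i^*|^2$. This proves the claim if $z=2$ or $r_i=0$. In the remaining case, combining it with the Cauchy--Schwarz inequality gives
\[
\big(\E_{\mu_i}|x-y|\big)^2
\le\E_{\mu_i}\ell_i\cdot\E_{\mu_i}\frac{|x-y|^2}{\ell_i(x)}
\le\Big(1+\frac1q\Big)r_i\cdot\Big(1+\frac3q\Big)\E_{\mu_i}\frac{|x-c_i^*|^2}{\ell_i(x)}
\le\Big(1+\frac2q\Big)^2r_i^2 .
\]

Now imagine the steps continuing indefinitely, and divide them into rounds for the analysis only. Start with vectors $s_i=0$. At the beginning of round $j=1,\dots,q$, let
\[
B_i=\big\{x\in X:\ |s_i+x-\bar x_i|^2\le(1+1/q)(|s_i|^2+V_i)\big\}.
\]
Since $\E_{\nu_i}|s_i+x-\bar x_i|^2=|s_i|^2+V_i$, Markov's inequality gives $\nu_i(B_i)\ge1/(q+1)$, and so $\mu_i(B_i)\ge\eta$. The round ends as soon as $\|D(B_i,A)\|\le\eta R$. We then take a closest pair $x_{ij}\in B_i$, $a_{ij}\in A$ and add $x_{ij}-\bar x_i$ to $s_i$. By Lemma~\ref{lem:hit}, each round has expected length at most $32k/\eta^5$ given the earlier rounds. So all $q$ rounds end within $T$ steps with probability at least $0.999$.

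At that time $|s_i|^2\le\sum_{j=1}^q(1+1/q)^jV_i\le3qV_i$. Hence~\eqref{eq:mean} applies to $y_i=\frac1q\sum_jx_{ij}=\bar x_i+s_i/q$. The points $c_i=\frac1q\sum_ja_{ij}$ lie in $J$, and
\[
\|D(x,c_i)\|\le\|D(x,y_i)\|+\frac1q\sum_j\|D(x_{ij},a_{ij})\|\le(1+2/q+\eta)R\le(1+\veps/3)R .
\]
Finally, $(1+\veps/3)^z\le1+\veps$.
\end{proof}

\medskip
\noindent{\bf Constructing the set $S$:}
From now on $A$ and $J$ are fixed. Set
\[
\gamma=\frac\veps5,\qquad\delta=\frac{\gamma^2}{100},\qquad N=\Big\lceil\frac{2k}\delta\Big\rceil,\qquad
m=\Big\lceil\frac2{\delta^4}\ln\Big(2000\,|A|\,\big(|J|(N+1)\big)^k\Big)\Big\rceil .
\]
Let $\rho(x)=D(x,A)^z$, and partition $X$ into \emph{cells} by nearest anchor. A cell with at most $m$ points is copied into $S$ with its weights. For any other cell $P$, let $a$ be its anchor, $W$ its total weight, and $\bar\rho>0$ the $w$-weighted average of $\rho$ on $P$. Let $h(x)=1+\delta\rho(x)/\bar\rho$, and do the following.
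\begin{enumerate}
\item Draw $m$ independent points from $P$, with probabilities proportional to $w(x)h(x)$.
\item For each draw $x$, add $W/(m\,h(x))$ to $v(x)$, which is initially zero.
\item Add the unused part of $W$ to $v(a)$.
\end{enumerate}
The unused part is nonnegative because $h\ge1$. Thus $v\ge0$, and $v$ and $w$ give every cell the same total weight. Let $S$ be the support of $v$. It has at most $(m+1)|A|$ points. It contains $A$, since any draw other than $a$ leaves some weight unused.

The next lemma concerns a single cell $P$. We write $w[f]=\sum_{x\in P}w(x)f(x)$, and likewise $v[f]$.

\begin{lemma}\label{lem:cell}
Fix a set $\mathcal G$ of at most $|J|$ functions $g:P\to\R$, each with $|g|\le\rho$. With probability at least $1-1/(1000|A|)$, every function $f=\min_{i\in[k]}(g_i+b_i)$ with $g_i\in\mathcal G$ and $b_i\in\R$ satisfies
\[
\big|v[f]-w[f]\big|\le3\delta\,w[\rho].
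\]
\end{lemma}

\begin{proof}
We may assume that $P$ was sampled. First consider one fixed function $\phi$ with $|\phi|\le\rho$. It vanishes at $a$, so $v[\phi]$ is the average of $W\phi(x)/h(x)$ over the $m$ draws. These terms have absolute value at most $W\bar\rho/\delta=w[\rho]/\delta$. Since $w[h]=(1+\delta)W$, their mean is $w[\phi]/(1+\delta)$, which is within $\delta w[\rho]$ of $w[\phi]$. By~\eqref{eq:hoeffding},
\begin{equation}\label{eq:one}
\big|v[\phi]-w[\phi]\big|\le2\delta\,w[\rho]
\end{equation}
except with probability $2e^{-m\delta^4/2}$.

For $g\in\mathcal G$, the function $\min(g+b,\rho)$ increases continuously from $g$ to $\rho$ as $b$ goes from $0$ to $\infty$. Its sum $w[\min(g+b,\rho)]$ grows by at most $2w[\rho]$ in total. So we can choose a grid of $N+1$ values of $b$ for $g$, including $0$ and $\infty$, such that this sum grows by at most $\delta w[\rho]/k$ between consecutive values. A \emph{test function} is a minimum of $k$ functions of the form $\min(g+b,\rho)$, with $g\in\mathcal G$ and $b$ in the grid for $g$. There are at most $(|J|(N+1))^k$ test functions, and all lie between $-\rho$ and $\rho$. By the choice of $m$, with the stated probability they all satisfy~\eqref{eq:one}.

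Now take any $f=\min_i(g_i+b_i)$. Since $v[1]=w[1]$, we may subtract a constant and assume $\min_ib_i=0$. Then $f\le\rho$, so $f=\min_i\min(g_i+b_i,\rho)$. Rounding every $b_i$ down, or every $b_i$ up, to its grid gives test functions $f^-\le f\le f^+$. The increase in a minimum is at most the sum of the increases in its $k$ arguments, so $w[f^+]-w[f^-]\le\delta w[\rho]$. Since $v\ge0$,
\[
v[f]\le v[f^+]\le w[f^+]+2\delta w[\rho]\le w[f]+3\delta w[\rho].
\]
The lower bound follows in the same way from $f^-$.
\end{proof}

\begin{theorem}\label{thm:S}
If $\Phi(A)\le16\,\opt$, then property (B) holds with probability at least $0.999$.
\end{theorem}

\begin{proof}
For $s,t\ge0$ we have
\begin{equation}\label{eq:tri}
|s^z-t^z|\le\gamma s^z+\tfrac2\gamma|s-t|^z .
\end{equation}
This is clear for $z=1$. For $z=2$, use $|s^2-t^2|\le2s|s-t|+(s-t)^2$ and $2s|s-t|\le\gamma s^2+(s-t)^2/\gamma$.

For $c\in J$ and a point $x$ with anchor $a$, let $\Delta(x,c)$ be the number closest to $D(x,c)^z$ in the interval with endpoints $D(a,c)^z\pm\frac2\gamma\rho(x)$. Thus
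\[
\Delta(x,c)=D(a,c)^z+\tfrac2\gamma\,g_c(x)\qquad\text{with }|g_c|\le\rho .
\]
Apply~\eqref{eq:tri} with $s=D(x,c)$ and $t=D(a,c)$, so that $|s-t|^z\le\rho(x)$. It shows that
\begin{equation}\label{eq:clip}
\Delta(x,c)\in(1\pm\gamma)\,D(x,c)^z .
\end{equation}
With probability at least $0.999$, the conclusion of Lemma~\ref{lem:cell} holds in every cell for $\mathcal G=\{g_c:c\in J\}$. Assume that it does.

Take any $C\in J^k$ and any $\Gamma$. Let $K_w=\cost_z(X,w,C,\Gamma)$ and $K_v=\cost_z(S,v,C,\Gamma)$, and let $K'_w$ and $K'_v$ be the same quantities with $\Delta$ in place of $D^z$. Consider the function $\min_i(\Delta(x,c_i)+\beta_i)$ from~\eqref{eq:dual}. On the cell of $a$ it equals $\frac2\gamma\min_i(g_{c_i}(x)+b_i)$, where $b_i=\frac\gamma2(D(a,c_i)^z+\beta_i)$. Summing Lemma~\ref{lem:cell} over the cells, the dual objectives for $v$ and $w$ differ by at most $6\delta\Phi(A)/\gamma$ at every $\beta$. So do their maxima, and therefore
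\[
|K'_v-K'_w|\le6\delta\Phi(A)/\gamma\le\gamma\,\opt\le\gamma K_w .
\]
By~\eqref{eq:clip}, $K'_v\in(1\pm\gamma)K_v$ and $K'_w\in(1\pm\gamma)K_w$. Hence
\[
|K_v-K_w|\le\gamma K_v+2\gamma K_w\le3\gamma K_v+2\gamma|K_v-K_w| ,
\]
which gives $|K_v-K_w|\le\veps K_v$.
\end{proof}

We can now state and prove the main theorem of~\cite{jk23}.

\begin{theorem}[Main theorem: metric $k$-median and $k$-means]\label{thm:metric}
Every metric instance has a $3$-universal weak coreset for $k$-median and a $9$-universal weak coreset for $k$-means. Each has size $\poly(k/\veps)$ and can be built in time $O(n(|J|+|S|))$. If $X\subseteq F$, the factors are $2$ and $4$.
\end{theorem}

\begin{theorem}[Main theorem: Euclidean $k$-median and $k$-means]\label{thm:euclid}
For both objectives, every Euclidean instance has a $1$-universal weak coreset with $|S|=\poly(k/\veps)$ and $|J|=(k/\veps)^{O(1/\veps)}$. It can be built in time $O(n(k/\veps)^{O(1/\veps)})$. The set $J$ is determined by a subset of $S$, so the coreset can be stored as $\poly(k/\veps)$ weighted points.
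\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:metric} and~\ref{thm:euclid}]
Take the least $T$ allowed by Theorem~\ref{thm:Jmetric} and, in the Euclidean case, also by Theorem~\ref{thm:Jeuclid}. Property (A) and the bound $\Phi(A)\le16\,\opt$ each fail with probability at most $0.001$. Given the latter bound, the same is true of (B) by Theorem~\ref{thm:S}. So (A) and (B) both hold with probability at least $0.997$.

We have $|A|\le T+1=\poly(k/\veps)$. Also $|J|\le|A|$ in the metric case and $|J|\le|A|^q$ in the Euclidean case. Since $m=O(k\veps^{-8}\log(k|A||J|/\veps))$, in both cases $|S|\le(m+1)|A|=\poly(k/\veps)$.

Each new anchor takes $O(n)$ time to draw, to update the cells and, in the metric case, to find its nearest facility. A sampled cell $P$ has more than $m$ points, so its $m$ draws take $O(|P|)$ time by the alias method~\cite{vos91}. The total is $O(n|A|)$, and $|A|\le|S|$. Listing the Euclidean set $J$ takes a further $O(q|A|^q)$ time.
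\end{proof}

The Euclidean size is written as $\poly(k/\veps)$ in~\cite[Theorem 7]{jk23}. That paper treats $\veps$ as a constant, and the set $J$ it uses has $(k/\veps)^{O(1/\veps)}$ elements, as ours does. The statement must be read in this way: Appendix~\ref{app:lower} shows that $|J|$ cannot be polynomial in $1/\veps$ for either objective.

\section{Applications}\label{sec:app}

\subsection{Clustering with size-based constraints}

We recall from~\cite{jk23} how the coreset is used. Suppose that the weight of cluster $i$ must lie in a given interval $[l_i,u_i]$. For each $C\in J^k$, a minimum-cost flow computation on $S$ finds the best feasible $\Gamma$. Let $(C,\Gamma)$ be the best pair found. Let $\sigma^*\sim\Gamma^*$ be the assignment of an optimal constrained solution, and let $\bar C\in J^k$ be the tuple that (A) provides for $\sigma^*$. By (B),
\[
\cost_z(X,w,C,\Gamma)\le(1+\veps)\,\cost_z(S,v,\bar C,\Gamma^*)\le\frac{1+\veps}{1-\veps}\,\cost_z(X,w,\bar C,\Gamma^*).
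\]
By (A), this is at most $\alpha+O(\veps)$ times the constrained optimum.

\subsection{Discussion and Open Problems}

The short proof has two costs, neither of which affects the main theorem. First, the exponents are large. In general metrics we get $|J|=O(k\veps^{-5})$ and $|S|=O(k^2\veps^{-13}\log(k/\veps))$, and a reader who wants a small $S$ should turn to the methods of~\cite{pssw26,pss26}. Second, the anchors are chosen adaptively. A direct streaming implementation therefore makes $\poly(k/\veps)$ passes, whereas Jaiswal and Kumar observe that their construction needs only a constant number. Their questions about a one-pass construction and about factors below $3^z$ are not addressed here.

\appendix

\section{Supplementary Proofs}

Nothing in this appendix is used in the proof of the main theorem.

\subsection{Distinct centers}\label{app:distinct}

Suppose that both tuples in (A) must consist of distinct facilities of a finite set $F$. Following~\cite{gjk20}, put into $J$ the $k$ facilities nearest to each anchor. Then for any distinct $p_1,\dots,p_k\in F$ there are distinct $c_1,\dots,c_k\in J$ with $D(p_i,c_i)\le2D(p_i,A)$. To see this, first set $c_i=p_i$ whenever $p_i\in J$. For each remaining $i$ in turn, let $a$ be an anchor nearest to $p_i$. The $k$ facilities listed for $a$ are all within $D(a,p_i)$ of $a$, and at least one of them is still unused.

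The derivation of~\eqref{eq:close} does not use the optimality of the $c_i^*$, so it applies to the best tuple of distinct centers. Taking $p_i=c_i^*$ again gives $\|D(x,c_i)\|\le(3+6\eta)R$, and hence the factor $3^z$.

Now suppose also that $X\subseteq F$ and that $\sigma$ is a partition of $X$, as in~\cite{gjk20}. Intersect the ball $B_i$ with cluster $i$, which does not change $\mu_i(B_i)$. Let $p_i$ be a point of this set nearest to $A$. The $p_i$ are distinct, and $\|D(x,c_i)\|\le R+(1+2\eta)R+2\eta R$. This gives the factor $2^z$.

\subsection{The size of $J$ in Euclidean space}\label{app:lower}

The following bound is in the spirit of the lower bound for list $k$-means in~\cite{bjk18}.

\begin{proposition}
Let $z\in\{1,2\}$ and $\veps\le1/32$. There is a Euclidean instance with $k=2$ on which every $1$-universal weak coreset has $\E|J|\ge e^{\Omega(1/\veps)}$.
\end{proposition}

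\begin{proof}
Let $d=\lfloor1/(4\veps)\rfloor\ge8$, and let $X=\{\pm e_1,\dots,\pm e_d\}\subset\R^d$ with unit weights. A sign vector $s\in\{\pm1\}^d$ splits $X$ into $P_s=\{s_je_j:j\in[d]\}$ and $P_{-s}$. With center $s/d$, the cluster $P_s$ costs $d(1-1/d)^{z/2}\le d-\frac12$.

We claim that $P_s$ costs at least $d-\frac14$ with any center $y$ such that $|\langle s,y\rangle|\le u$, where $u=\sqrt d\,|y|/2$. For $z=2$ the cost is
\[
d+d|y|^2-2\langle s,y\rangle\ge d+4u^2-2u\ge d-\tfrac14 .
\]
For $z=1$, put $M=\sqrt{1+|y|^2}$. We use $M\ge1+|y|^2/(2M)$, and $\sqrt{1-\xi}\ge1-\xi/2-\xi^2/2$ for $|\xi|\le1$. The cost is
\[
\sum_jM\sqrt{1-\frac{2s_jy_j}{M^2}}
\ \ge\ dM-\frac{\langle s,y\rangle}M-\frac{2|y|^2}{M^3}
\ \ge\ d+\frac{(d/2-2)|y|^2-u}M
\ \ge\ d+\frac{u^2-u}M\ \ge\ d-\frac14 .
\]
This proves the claim, which applies equally to $P_{-s}$.

Since $(1+\veps)(d-\frac12)<d-\frac14$, property (A) for this partition requires some $y\in J$ with $|\langle s,y\rangle|>\sqrt d\,|y|/2$. Choose $s$ uniformly at random, independently of $J$. By~\eqref{eq:hoeffding}, a fixed $y$ meets this condition with probability at most $2e^{-d/8}$. Hence $0.99\le2e^{-d/8}\,\E|J|$.
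\end{proof}

\end{document}
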